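# Relatively inexact fixed-step methods on smooth convex functions: beating the arccosine exponent at every error level, and matching it to all orders near δ = 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-step first-order methods on smooth convex functions when each gradient carries a relative error of at most $\delta\in(0,1)$. Memory is unrestricted, and coefficients may depend on the horizon $N$. Performance is the dimension-free worst case of the smallest squared gradient norm, relative to the initial objective gap. Let $\beta=\arccos(\delta)/\pi$. For every $\delta$, we construct a method with rate $O(N^{-q})$ for an exponent $q$ strictly larger than $1+\beta$. For $\delta$ close enough to one, we prove that no fixed-step method has an exponent above $1+\beta+e^{-c/\beta}$, where $c>0$ is an absolute constant. As $\delta\to1$, the optimal fixed-step exponent is therefore $1+\beta+\exp(-\beta^{-1+o(1)})$. The lower bound does not cover methods that adapt their coefficients to the observed gradients.

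## 1 Introduction

### 1.1 Problem setup

Let $f:\mathbb R^d\to\mathbb R$ be convex, with an $L$-Lipschitz gradient and an attained minimum $f_*$. At an iterate $x_k$, a method does not see $g_k=\nabla f(x_k)$. It receives an arbitrary vector $d_k$ such that
$$\|d_k-g_k\|\le\delta\|g_k\|. \tag{1}$$
Both $L$ and $\delta\in(0,1)$ are known. We write
$$\Delta=f(x_0)-f_*,\qquad \beta=\frac{\arccos\delta}{\pi}\in(0,\tfrac12).$$
By homogeneity, all proofs take $L=1$.

### 1.2 First-order methods, relative inexactness and optimal rates

**From one method to the best method.** Vernimmen and Glineur [1] showed that gradient descent with a suitable constant stepsize satisfies $\min_{k\le N}\|g_k\|^2=O(L\Delta/N)$ for every $\delta<1$. Zhao [2] proved their conjecture on the tightness of the one-step bound. With exact gradients, optimizing all step coefficients improves this rate to $O(N^{-2})$ [3]. We ask what the same optimization yields under (1).

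**Previous work.** Accelerated methods under (1) were analyzed in [4, 5]. For strongly convex functions with condition number $\kappa$, recent methods [6, 7] have complexity of order $\sqrt\kappa+\delta^2\kappa$, up to a logarithm and the dependence on $1-\delta$ (with $\delta\le1/3$ in [6]). The convex bound in [7] has the same form. At a fixed $\delta$, these guarantees have the order of gradient descent.

In the other direction, Vasin and Gasnikov [8] used quadratics to bound all linear-span methods. Their result limits the exponent of the objective accuracy, relative to the initial distance, to $1+2\beta$. They leave the optimal dependence on $\delta$ open.

### 1.3 Contributions

**Fixed-step methods.** We study the following class.

> **Algorithm 1** (Relatively inexact fixed-step method).
> Given $x_0$, a horizon $N$ and real coefficients $H=(h_{ki})_{0\le i\le k<N}$, for $k=0,\dots,N-1$:
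> 1. Obtain $d_k$ satisfying (1).
> 2. Set $x_{k+1}=x_k-\frac1L\sum_{i\le k}h_{ki}d_i$.

The coefficients may depend on $N$ and $\delta$. The class includes momentum, long steps, scheduled restarts and nested loops of prescribed lengths.

**Type of convergence analysis.** Let $\sigma_N(H,\delta)$ be the smallest constant such that
$$\tfrac1L\min_{0\le k\le N}\|\nabla f(x_k)\|^2\le\sigma_N(H,\delta)\,\Delta$$
for all dimensions, functions, starting points and errors. Put $\sigma_N^*(\delta)=\inf_H\sigma_N(H,\delta)$. Let $q_-(\delta)$ and $q_+(\delta)$ be the lower and upper limits of $\log(1/\sigma_N^*)/\log N$. A lower bound on $\sigma_N^*$ also applies to the last iterate.

**Main theorem.**

**Theorem 1.1.** *There are absolute constants $c,C>0$ and $\delta_0<1$ such that:*

1. *for every $\delta\in(0,1)$, $\quad q_-(\delta)\ge1+\beta+\big(\beta(1-2\beta)\big)^{C/\beta}$;*
2. *for every $\delta\in[\delta_0,1)$, $\quad q_+(\delta)\le1+\beta+e^{-c/\beta}$.*

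*In particular, $q_\pm(\delta)=1+\beta+\exp(-\beta^{-1+o(1)})$ as $\delta\to1$.*

Thus $1+\arccos(\delta)/\pi$ is never the optimal fixed-step exponent, although near $\delta=1$ it is correct to every order in $1-\delta$. By restarting, part 1 also gives a polynomial improvement on [6, 7] for strongly convex functions, at every fixed $\delta$ (Corollary 2.8).

### 1.4 Performance Estimation

**Formulation.** In the Performance Estimation framework [9, 10], a rate is certified by combining (1) with the interpolation inequalities
$$f_i\ge f_j+\langle g_j,x_i-x_j\rangle+\tfrac12\|g_i-g_j\|^2. \tag{2}$$
Optimizing the method together with its certificate is a nonconvex problem. For part 1 we construct both. For part 2 we eliminate the method and bound every possible certificate. No numerical computation is used.

**Origin of the tools.** The multiplier matrices are those of absolute stability theory [11, 12], which was applied to optimization in [13]. The estimate between past and future in Lemma 3.2 is in the spirit of Helson and Szegő [14]. The construction uses fractional integration [15], Riesz products [16] and an additive Wiener–Hopf splitting.

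### 1.5 Paper organization

Section 2 proves part 1 of Theorem 1.1 and Section 3 proves part 2. The two sections are independent, and each has its own auxiliary notation. Section 4 concludes.

## 2 Upper bound on the optimal rate

The following heuristic explains the construction. Discretize the flow $\dot x=-\nu(t)\,(Id)(t)$, where $I$ is fractional integration of order $\alpha<\beta$. Progress is governed by $\int\nu$, while the number of steps is governed by $\int\nu^{1/(1+\alpha)}$. By concavity, an oscillation of amplitude $\eta$ in $\nu$ saves a fraction of order $\eta^2$ of the steps. We design a correction under which the oscillation costs only $o(\eta^2)$ in error tolerance. Repeating it at $\Theta(\log N)$ frequencies then changes the exponent.

### 2.1 A descent inequality with memory

Put $\gamma_0=g_1$, and $\gamma_i=g_{i+1}-g_i$ for $i\ge1$.

**Lemma 2.1.** *Let $(F_{ki})_{0\le i\le k<N}$ be such that $F_{k0}$ and the differences $F_{ki}-F_{k,i-1}$ are nonnegative and nonincreasing in $k$. Put $v_k=\sum_{i\le k}F_{ki}\gamma_i$. Then any points $x_0,\dots,x_N$ satisfy*
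$$\sum_k\langle v_k,x_{k+1}-x_k\rangle\ge-F_{00}\Delta+\tfrac12\sum_kF_{kk}\|g_{k+1}-g_k\|^2 .$$

*Proof.* Let $D_{ki}=f_k-f_i-\langle g_i,x_k-x_i\rangle\ge0$. We have
$$v_k=F_{k0}g_{k+1}+\sum_{i=1}^k(F_{ki}-F_{k,i-1})(g_{k+1}-g_i),$$
$$\langle g_{k+1},x_{k+1}-x_k\rangle=f_{k+1}-f_k+D_{k,k+1},$$
$$\langle g_{k+1}-g_i,x_{k+1}-x_k\rangle=D_{k+1,i}-D_{ki}+D_{k,k+1}.$$
Sum by parts in $k$. The terms $f_{k+1}-f_k$ contribute at least $-F_{00}\Delta$. The terms $D_{k+1,i}-D_{ki}$ contribute a nonnegative amount, since $D_{ii}=0$. Finally, $D_{k,k+1}$ has total coefficient $F_{kk}$ and is bounded below by (2). ∎

### 2.2 The modulation and its correction

Let $A=1/(\beta(1-2\beta))$ and let $C_0$ be a large absolute constant. Set
$$\eta=A^{-C_0/\beta},\qquad \alpha=\beta-\eta^{2+\beta/4},\qquad \Lambda=\eta^{\alpha/4-1},\qquad \varepsilon=\eta^3,$$
$$P=\lceil\eta^{-8}\rceil,\qquad Q=P(P+1),\qquad J=\Big\lfloor\frac{\log N}{4\log Q}\Big\rfloor .$$
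In Sections 2.2 and 2.3, the symbols $\lesssim$, $\asymp$ and $O$ hide absolute powers of $A$, independent of $C_0$ and $J$. Since $\eta^\beta=A^{-C_0}$, any fixed positive power of $\eta^\beta$ absorbs these factors when $C_0$ is large. We may also assume $\alpha\ge3\beta/4$ and $Q^\alpha\ge4$.

**Definition 2.2** (Modulation). Let
$$u(t)=\eta\sin(\pi t)\sin((2P+1)\pi t)=\tfrac\eta2\big(\cos2\pi Pt-\cos2\pi(P+1)t\big).$$
For $1\le j\le J$, put $u_j(t)=u(Q^jt)$, $q_j=PQ^j$, $\ell_j=\Lambda/q_j$, and
$$\nu_j=\prod_{i\le j}(1+u_i),\qquad V_j=u_j\prod_{i>j}(1+u_i).$$
We write $\nu_0=1$ and $\nu=\nu_J$.

**Filters.** We identify a convolution operator with its symbol in $s=i\omega$. An operator is *causal* if its output up to time $t$ depends only on its input up to time $t$. Symbols that are bounded and analytic in $\operatorname{Re}s>0$ are causal. So are $D=s^\alpha$ and $I=s^{-\alpha}$, the latter having kernel $t^{\alpha-1}/\Gamma(\alpha)$. We also use the unitary operators
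$$w=\frac{(-s)^\alpha}{s^\alpha}=e^{-i\pi\alpha\operatorname{sgn}\omega},\qquad \mathsf H=\frac{(-s)^{1/2}}{s^{1/2}}=-i\operatorname{sgn}\omega .$$

Choose $c_1,\dots,c_5$ with
$$\sum_ac_aa^{-1}=1,\qquad \sum_ac_aa^{e}=0\quad\text{for }e\in\{-2,\ \alpha-\tfrac12,\ 0,\ 1\}.$$
This generalized Vandermonde system is nonsingular. Its determinant is analytic in $\alpha$ and vanishes on $[0,\frac12]$ only at $\frac12$, so $|c_a|\lesssim1$. Define
$$\Phi(s)=\sum_a\frac{c_a}{s+a},\qquad R(s)=\sum_a\frac{c_aa^{\alpha+1/2}}{s+a},$$
$$p_0=s^\alpha\Phi,\qquad p_1=s^{-1/2}R,\qquad p_2=(-s)^\alpha\Phi-(-s)^{-1/2}R .$$
We have $R(0)=0$, $\Phi=1+O(s^2)$ at zero, and $\Phi=O(s^{-3})$ at infinity. The poles of $p_2$ cancel. Hence $p_0$ and $p_1$ are causal, the adjoint of $p_2$ is causal, and
$$p_0w\mathsf H=p_1+p_2\mathsf H,\qquad |p_k(i\omega)|\lesssim\min(|\omega|^\alpha,|\omega|^{-3/2}). \tag{3}$$

With $b(s)=(1-e^{-s})/s$, put
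$$B_j(s)=1-\Big(1-b\big(\tfrac{s}{PQ^j}\big)\,b\big(\tfrac{s}{(P+1)Q^j}\big)\Big)^2,\qquad \Phi_j(s)=\Phi(\ell_js)B_j(s).$$
The kernel of $B_j$ has $L^1$ norm at most 3 and is supported in $[0,4/q_j]$. Each frequency $\theta$ of $V_j$ is a nonzero multiple of $2\pi PQ^j$ or of $2\pi(P+1)Q^j$, so $B_j(\pm i\theta)=0$. Therefore
$$|B_j(i\omega)-1|\lesssim(\omega/q_j)^2,\qquad |B_j(i\omega)|\lesssim\min(1,|\omega+\theta|/q_j). \tag{4}$$

**Definition 2.3** (Correction). Write $u_j=\sum_\theta\hat u_j(\theta)e^{i\theta t}$ and $a_{j\theta}=\hat u_j(\theta)(-i\theta\ell_j)^{-\alpha}$. With functions of $t$ acting by multiplication, define
$$E=\sum_jI\,V_j\,D\,\Phi_j,\qquad E'=E_1+E_2^*,$$
$$E_1=\sum_{j,\theta}i\operatorname{sgn}(\theta)\,a_{j\theta}\,e^{i\theta t}p_1(\ell_js)B_j(s),\qquad E_2=-\sum_{j,\theta}a_{j\theta}\,e^{i\theta t}p_2(\ell_js)B_j(-s).$$
Both $E$ and $E'$ are real and causal. The method will use $E'$, and its certificate will use $E$.

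**Lemma 2.4.** *On $L^2(\mathbb R)$ we have $\|E\|,\|E'\|\le\frac12$. There is $\bar c<\sqrt{1-\delta^2}$, independent of $J$, such that $W=\cos(\pi\alpha)(1+E)^*w(1+E')$ satisfies $\|W-1\|\le\bar c$.*

*Proof.* We use the Schur test
$$\Big\|\sum_\theta e^{i\theta t}m_\theta(\omega)\Big\|^2\le\sup_\omega\sum_\theta|m_\theta(\omega)|\cdot\sup_{\omega'}\sum_\theta|m_\theta(\omega'-\theta)| .$$
Group the terms of $V_j$ by the largest level $m\ge j$ they involve. Their frequencies satisfy $|\theta|/2\pi\in[q_m/2,2q_m]$. The moduli of their coefficients sum to $\eta$ if $m=j$, and to at most $\eta^2(1+\eta)^{m-j}$ if $m>j$. Apart from its coefficient, the corresponding symbol in $E$ is
$$(i(\omega+\theta))^{-\alpha}\,\ell_j^{-\alpha}\,p_0(i\ell_j\omega)\,B_j(i\omega).$$

Define the *principal parts* of $E,E_1,E_2$ as follows: keep the terms with $m=j$, restrict to $|\omega|\le|\theta|/2$, replace $B_j$ by 1, and replace $\omega+\theta$ by $\theta$. Put $[z]=\min(|z|,1/|z|)^\alpha$. By (3) and (4), the symbols have the following bounds, per unit coefficient.

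| Part | Bound |
|---|---|
| principal | $\Lambda^{-\alpha}[\ell_j\omega]$ |
| remainder with $m=j$, $\lvert\omega\rvert\le\lvert\theta\rvert/2$ | $\Lambda^{-1-\alpha}[\ell_j\omega]$ |
| $m>j$, $\lvert\omega\rvert\le\lvert\theta\rvert/2$ | $\Lambda^{-\alpha}Q^{-\alpha(m-j)}[\ell_j\omega]$ |
| $\lvert\omega\rvert>\lvert\theta\rvert/2$ | $\Lambda^{-3/2}(q_j/\lvert\omega\rvert)\,[(\omega+\theta)/q_j]$ |

In the first three rows, the output frequency $\omega+\theta$ determines $m$. In the last row, $q_j/|\omega|\lesssim Q^{j-m}$. All sums in the Schur test are therefore geometric. The principal parts have norm $O(\eta\Lambda^{-\alpha})$, and the remainders have norm
$$O(\eta\Lambda^{-1-\alpha}+\eta^2\Lambda^{-\alpha})=O(\eta^{2+\alpha/2}).$$

Since $\cos(\pi\alpha)w-1=\sin(\pi\alpha)\mathsf Hw$, we have
$$W-1=\mathsf Hw\big(\sin\pi\alpha+X\cos\pi\alpha\big)+\cos(\pi\alpha)E^*wE',\qquad X=\mathsf H^*(w^*E^*w+E').$$
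Moreover $X+X^*=Y+Y^*$, where $Y=w^*Ew\mathsf H+\mathsf H^*E_1+E_2\mathsf H$. On the principal parts, $\omega+\theta$ has the sign of $\theta$. Their contribution to $Y$ thus has symbols $a_{j\theta}(p_0w\mathsf H-p_1-p_2\mathsf H)$, which vanish by (3).

It follows that $\|X+X^*\|$, $\|X\|^2$ and $\|E\|\|E'\|$ are all $O(\eta^{2+\alpha/2})$. Hence $\|W-1\|\le\sin\pi\alpha+O(\eta^{2+\alpha/2})$. This is smaller than $\sin\pi\beta=\sqrt{1-\delta^2}$, because $\sin\pi\beta-\sin\pi\alpha\gtrsim\eta^{2+\beta/4}$. ∎

**Lemma 2.5.** *For vector-valued step functions $g,d$ supported in $[0,1]$,*
$$2\cos(\pi\alpha)\int_0^1\langle D(1+E)g,\ I(1+E')d\rangle\,dt\ge(1-\bar c^2)\|g\|^2-\|d-g\|^2 .$$

*Proof.* Let $z=\mathbf 1_{[0,1]}D(1+E)g$. Since $\alpha<\frac12$, we have $z\in L^1\cap L^2$ and $Iz\in L^2$. By causality, $\tilde g=(1+E)^{-1}Iz$ agrees with $g$ up to time 1. Put $\tilde d=\tilde g+d-g$. By causality and Plancherel's theorem, the left-hand side equals $2\langle\tilde g,W\tilde d\rangle$. This is at least
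$$2\langle\tilde g,\tilde d\rangle-\bar c^2\|\tilde g\|^2-\|\tilde d\|^2=(1-\bar c^2)\|\tilde g\|^2-\|d-g\|^2,$$
and $\|\tilde g\|\ge\|g\|$. ∎

### 2.3 Admissibility of the multipliers

Let $K(r)=r^{-\alpha}/\Gamma(1-\alpha)$ be the step response of $D$. Let $\varphi_j$ be the kernel of $\Phi_j$, and put $\varrho_j=1-(K*\varphi_j)/K$. For $0\le y<t\le1$, define
$$\Sigma(t,r)=1+\sum_j\Big(\frac1{\nu_j(t)}-\frac1{\nu_{j-1}(t)}\Big)\varrho_j(r),$$
$$F(t,y)=t^{\alpha-\varepsilon}K(t-y)\,\Sigma(t,t-y),\qquad \mu(t)=\nu(t)\,t^{\varepsilon-\alpha}.$$
Since $V_j=\nu/\nu_{j-1}-\nu/\nu_j$, we have $\nu\Sigma=1+\sum_jV_j(1-\varrho_j)$. This gives
$$\mu(t)F(t,y)=\big(D(1+E)\mathbf 1_{[y,1]}\big)(t). \tag{5}$$

**Lemma 2.6.** *Let $r=t-y$, and let $m$ be the largest $j$ with $\ell_j\ge r$, or $m=0$ if there is none. Then:*

- *(a) $F\asymp t^{\alpha-\varepsilon}r^{-\alpha}/\nu_m(t)$ and $|\partial_tF|\lesssim F/r$;*
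- *(b) $\partial_yF\ge0$ and $\partial_t\partial_yF\le0$;*
- *(c) $F(t,0)$ is decreasing and $F(t,0)\lesssim t^{-\varepsilon}$.*

*Proof.* The kernel $\varphi_j$ is $C^1$, with integral one and first moment zero. It satisfies $|\varphi_j^{(a)}(r)|\lesssim\ell_j^{-1-a}e^{-r/\ell_j}$ for $a\le2$. Hence, for $a\le2$,
$$|(r\partial_r)^a(\varrho_j-1)|\lesssim r/\ell_j\quad(r\le\ell_j),\qquad |(r\partial_r)^a\varrho_j|\lesssim(\ell_j/r)^2\quad(r\ge\ell_j).$$
For the first bound, place the derivatives on $\varphi_j$. For the second, split $\int K(r-v)\varphi_j(v)\,dv$ at $v=r/2$. On the first part, expand $K$ to second order and use the two moments. The second part is exponentially small once the derivatives are placed on $\varphi_j$.

Put $e_j=1/\nu_j-1/\nu_{j-1}$. Then $|e_j|+|e_j'|/q_j\lesssim\eta\,2^{|j-m|}/\nu_m$, and
$$\Sigma=\frac1{\nu_m}+\sum_{j\le m}e_j(\varrho_j-1)+\sum_{j>m}e_j\varrho_j .$$
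Use $rq_j=\Lambda r/\ell_j$ and sum the geometric series. This gives
$$\nu_m\Sigma=1+O(\eta),\qquad \nu_m(r\partial_r)^a\Sigma=O(\eta)\quad(a=1,2),$$
$$\nu_m\,r\,\partial_t(r\partial_r)^a\Sigma=O(\eta\Lambda)\quad(a=0,1).$$
Since $\eta\Lambda=\eta^{\alpha/4}$ is small, (a) follows. Also,
$$\partial_yF=t^{\alpha-\varepsilon}\,\frac{K(r)}r\,(\alpha\Sigma-r\partial_r\Sigma)>0 .$$
At fixed $y$, its logarithmic derivative in $t$ is $(\alpha-\varepsilon)/t-(1+\alpha+O(\eta\Lambda))/r$. This is negative because $r\le t$, which proves (b).

For (c), the product form of $u$ gives the sharper bound
$$|u_j(t)|+|u_j'(t)|/q_j\lesssim\eta\min(1,Q^jt)\le\eta\,(\Lambda/P)^{1/2}(t/\ell_j)^{1/2}.$$
With $r=t$, the series above still converge with this extra factor. They show that $\Sigma(t,t)-1$ and $t\frac d{dt}\Sigma(t,t)$ are $O((\Lambda/P)^{1/2})=O(\eta^{7/2})$. Since $F(t,0)=t^{-\varepsilon}\Sigma(t,t)/\Gamma(1-\alpha)$ and $\varepsilon=\eta^3$, (c) follows. ∎

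### 2.4 The method and its convergence rate

Put $\rho=1/(1+\alpha)$ and $\tau=\int_0^1\mu^\rho$. Partition $[0,1)$ into cells $I_k=[t_k,t_{k+1})$, of lengths $b_k$, such that $\int_{I_k}\mu^\rho=\tau/N$. Let $d(t)=d_k$ on $I_k$, and $d=0$ outside $[0,1)$. The method is
$$x_{k+1}=x_k-\frac SL\int_{I_k}\mu(t)\,\big(I(1+E')d\big)(t)\,dt,\qquad S=h\,(N/\tau)^{1+\alpha}. \tag{6}$$
By causality, the integral is a fixed linear combination of $d_0,\dots,d_k$. So (6) is an instance of Algorithm 1.

**Theorem 2.7** (Upper bound). *For every $\delta\in(0,1)$ there are $h>0$ and $C_\delta$ such that, for all large $N$, method (6) satisfies*
$$\tfrac1L\min_{1\le k\le N}\|\nabla f(x_k)\|^2\le C_\delta\,N^{-1-\beta-\eta^3}\Delta .$$

Since $\eta^3=(\beta(1-2\beta))^{3C_0/\beta}$, this proves part 1 of Theorem 1.1.

*Proof.* Multiplicative constants may now depend on $\delta$, but not on $N$ or $h$. In exponents, $O(\eta)$ has an absolute constant.

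*Step 1: the mesh.* Put $p=1/(1-\rho(\alpha-\varepsilon))\in[1,1+\alpha]$ and $t=z^p$, so that $\mu^\rho dt=p\,\nu^\rho dz$. Every ratio $\nu_j(t)/\nu_{j'}(t')$ is at most $(1+3\eta)^J$. Hence, for large $N$,
$$\max_kb_k\le Q^{-2J-1}\le Q^{-J}\ell_J,\qquad b_0\ge N^{-2}.$$

Let $i\le k$ and $n=k-i+1$. If $t_{k+1}-t_i\le\ell_J$, then $\nu$ varies by a bounded factor on $[t_i,t_{k+1}]$, and $m=J$ in Lemma 2.6. Otherwise $n\ge Q^J$, and all the ratios above are at most $n^{3\eta}$. In both cases, the $z$-lengths of $I_i,\dots,I_k$ agree up to a factor $Cn^{3\eta}$. Returning to the variable $t$ gives
$$b_k\le Cb_i\,n^{\alpha+O(\eta)},\qquad t_k-t_i\ge c\,b_k\,n^{1-O(\eta)}\quad(i<k). \tag{7}$$
On each cell, the averages of $\mu^\rho$, $\mu$ and $\mu^2$ are comparable to the corresponding powers of $\mu(t_{k+1})$. For $k\ge1$, $\mu$ itself varies by a bounded factor on $I_k$.

*Step 2: the certificate.* Let $F_{ki}=\int_{I_k}\mu F(\cdot,t_i)\big/\int_{I_k}\mu$. By Lemma 2.6, these numbers satisfy the hypotheses of Lemma 2.1, and
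$$F_{00}\le CN^{2\varepsilon},\qquad F_{kk}\ge\frac{c\,b_k^{-\alpha}}{\mu(t_{k+1})}\ge\frac{c\,Sb_k}h . \tag{8}$$
On $I_k$, let $g(t)=g_{k+1}$ and $v(t)=\sum_{i\le k}F(t,t_i)\gamma_i$. By (5), $\mu v=D(1+E)g$, and $v_k$ is the $\mu$-average of $v$ on $I_k$. Put
$$\psi=I(1+E')d,\qquad G=\|g\|,\qquad \mathcal D^2=\sum_kb_k\|g_{k+1}-g_k\|^2 .$$
Condition (1) gives $\|d-g\|\le\delta G+2\mathcal D$. Lemma 2.1 gives
$$\frac{F_{00}\Delta}S\ge\sum_k\int_{I_k}\langle\mu v_k,\psi\rangle+\frac ch\mathcal D^2. \tag{9}$$

*Step 3: replacing $v_k$ by $v$.* The function $\mu(v-v_k)$ has integral zero on $I_k$. In the replacement error we may therefore subtract from $\psi$ its mean $\psi_k$ on that cell. By Plancherel's theorem,
$$\sum_kb_k^{-2\alpha}\int_{I_k}\|\psi-\psi_k\|^2\le\iint\frac{\|\psi(t)-\psi(t')\|^2}{|t-t'|^{1+2\alpha}}\,dt\,dt'\le C\|d\|^2 .$$
Lemma 2.6(a) and (7) give
$$b_k^{\alpha}\,\big\|\mu\,(F(\cdot,t_i)-F_{ki})\big\|_{L^2(I_k)}\le C\sqrt{b_k}\;n^{-1-\alpha+O(\eta)}\le C\sqrt{b_i}\;n^{-1-\alpha/4}.$$
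Here we use the derivative bound when $i<k$, and the square integrability of $r^{-\alpha}$ when $i=k$. Young's convolution inequality and $\|g_0\|^2\le2\Delta$ now yield
$$\sum_kb_k^{2\alpha}\int_{I_k}\|\mu(v-v_k)\|^2\le C\sum_ib_i\|\gamma_i\|^2\le C(\mathcal D^2+b_0\Delta).$$

By Cauchy–Schwarz and Lemma 2.5, (9) becomes
$$\frac{F_{00}\Delta}S\ge\frac{(1-\bar c^2)G^2-(\delta G+2\mathcal D)^2}{2\cos\pi\alpha}-C\big(\mathcal D+\sqrt{b_0\Delta}\big)(G+\mathcal D)+\frac ch\mathcal D^2 .$$
Since $1-\bar c^2>\delta^2$, a small $h=h(\delta)$ absorbs all terms containing $\mathcal D$. Using $\sum_kb_k=1$ and (8), we obtain
$$\min_{1\le k\le N}\|g_k\|^2\le G^2\le C\Big(\frac{F_{00}}S+b_0\Big)\Delta\le\frac Ch\,N^{2\varepsilon-1-\alpha}\,\tau^{1+\alpha}\Delta . \tag{10}$$

*Step 4: the gain.* Taylor's formula gives $(1+u)^\rho\le\Theta:=1+\rho u-\alpha u^2/11$. The trigonometric polynomial $\Theta$ has degree $2P+2<Q/2$ and mean $\vartheta=1-\alpha\eta^2/44$. The mean of a product of distinct factors $\Theta(Q^jt)$ is therefore the product of their means. Bounding the first $i$ factors by 2 gives
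$$\int_0^{Q^{-i}}\nu^\rho\le2^iQ^{-i}\vartheta^{J-i}.$$
Since $\mu^\rho\le t^{-1/3}\nu^\rho$, summing over the intervals $[Q^{-i-1},Q^{-i}]$ gives $\tau\le C\vartheta^J$. The decay exponent in (10) is thus at least
$$1+\beta-\eta^{2+\beta/4}-2\eta^3+\frac{\alpha\eta^2}{176\log Q}.$$
We have $\log Q\le17(C_0/\beta)\log A$ and $\eta^{\beta/4}=A^{-C_0/4}$. For large $C_0$, the exponent therefore exceeds $1+\beta+\eta^3$. ∎

**Corollary 2.8.** *Let $\delta\in(0,1)$ and $q=1+\beta+\eta^3$. On smooth strongly convex functions with known condition number $\kappa$, the objective gap can be reduced by a factor $\epsilon\le\frac12$ with $O_\delta(\kappa^{1/q}\log(1/\epsilon))$ inexact gradients.*

*Proof.* Run (6) and select the iterate with the smallest $\|d_k\|$. Its squared gradient norm is at most $(\frac{1+\delta}{1-\delta})^2$ times the minimum. By strong convexity, its objective gap is $O_\delta(\kappa N^{-q})\Delta$. Choose $N=O_\delta(\kappa^{1/q})$ to halve the gap, and restart. ∎

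## 3 Lower bound on the optimal rate

We first attach a nonnegative kernel to an arbitrary fixed-step method. We then reduce the analysis of this kernel to an inequality for one monotone function.

### 3.1 Eliminating the method

**Lemma 3.1.** *Let $\sigma>\sigma_N(H,\delta)$. There are weights $b_0,\dots,b_N\ge0$ and a matrix $M$ with the following properties.*

- *The total weight $T=\sum_kb_k$ is at least $2(1-\delta^2)/\sigma$.*
- *$M$ has nonpositive off-diagonal entries and nonnegative row and column sums, and its entries sum to one.*
- *For every $k$, and every $g\in\mathbb R^{N+1}$ with $(Mg)_j=0$ for all $j>k$,*
$$\cot^2(\pi\beta)\sum_{j\ge k}b_jg_j^2\le\sum_{j<k}b_jg_j^2+2g^\top Mg. \tag{11}$$

*Proof.* Put $x_0=0$ and express the iterates through $H$. Take as variables the values $f_k\ge0$ and the Gram matrix of $(g_k,d_k)_{k\le N}$. Normalize them so that the trace plus $\sum_kf_k$ equals one. This defines a compact convex set. On it, consider the linear constraints (1) squared, (2), $f_k\ge\frac12\|g_k\|^2$, and $\|g_k\|^2\ge\sigma f_0$, for all indices.

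Data satisfying the second and third families are interpolated by the Moreau envelope of
$$y\mapsto\max\Big\{0,\ \max_k\big(f_k-\tfrac12\|g_k\|^2+\langle g_k,y-x_k+g_k\rangle\big)\Big\}.$$
This envelope is 1-smooth and convex, and attains a nonnegative minimum. The four families are therefore jointly infeasible. Indeed, $f_0>0$ contradicts the choice of $\sigma$, and $f_0=0$ forces all variables to vanish.

By separation, there are nonnegative multipliers for which
$$\sum_{i\ne j}\lambda_{ij}\Big(f_i-f_j-\langle g_j,x_i-x_j\rangle-\tfrac12\|g_i-g_j\|^2\Big)+\sum_i\lambda_i\big(f_i-\tfrac12\|g_i\|^2\big)$$
$$+\tfrac12\sum_ia_i\big(\delta^2\|g_i\|^2-\|d_i-g_i\|^2\big)+\tfrac12\sum_iz_i\big(\|g_i\|^2-\sigma f_0\big)$$
is negative on the whole set. Each $f_i$ then has a negative coefficient. Summing these coefficients shows that $\sum_iz_i>0$, so we may normalize $\sum_iz_i=2/\sigma$.

Define $M_{ij}=-\lambda_{ij}$ for $i\ne j$, and $M_{ii}=\sum_j\lambda_{ji}+\mathbf 1_{i=0}$. The column sums are $(1,0,\dots,0)$. The sign of the coefficient of $f_i$ shows that row $i$ sums to at least $\lambda_i$. Hence
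$$2g^\top Mg\ge\sum_{i\ne j}\lambda_{ij}(g_i-g_j)^2+\sum_i\lambda_ig_i^2 .$$
For scalar sequences $g,d$, the quadratic part of the combination thus gives
$$2x^\top Mg+\sum_ia_i\big(\delta^2g_i^2-(d_i-g_i)^2\big)+\sum_iz_ig_i^2\le2g^\top Mg .$$
Take $d_j=0$ for $j<k$ and $d_j=g_j$ for $j\ge k$. Then $x_j=0$ for $j\le k$, so $x^\top Mg=0$. Inequality (11) follows with $b_j=(1-\delta^2)(a_j+z_j)$. ∎

Partition $[0,T)$ into consecutive intervals $I_0,\dots,I_N$ of lengths $b_0,\dots,b_N$. From now on, $x$ and $s$ denote points of $[0,T)$, and vectors are viewed as step functions on this partition. For $t\in\mathbb R$, put
$$B_t=\operatorname{diag}\big(|I_j\cap(-\infty,t)|\big),\qquad G_t=\Big(M+\tfrac1{N+1}\mathrm{Id}+B_t\Big)^{-1},\qquad \gamma(x;t)=G_t(x,x).$$

**Lemma 3.2.** *The kernels $G_t$ are nonnegative and have the following properties.*

*(a) For $t\in[0,T]$, the operator $\phi\mapsto\int_0^tG_t(\cdot,s)\phi(s)\,ds$ from $L^2(0,t)$ to $L^2(t,T)$ has norm at most $\tan\pi\beta$.*

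*(b) For $y\le t$,*
$$\gamma(x;y)-\gamma(x;t)=\int_{[y,t]\cap[0,T)}G_t(x,s)\,G_y(s,x)\,ds .$$

*(c) For $y'\le y$,*
$$\frac{G_y(s,x)}{\gamma(s;y)}\le\min\Big\{1,\ \frac{\gamma(x;y')}{\gamma(s;y')}\Big\}.$$

*(d) We have $\gamma(x;0)\ge\frac12$. For $x\in I_j$, we have $\gamma(x;t)\le\min\{N+1,\ 1/(B_t)_{jj}\}$.*

*Proof.* The matrix $G_t^{-1}$ has nonpositive off-diagonal entries and positive row and column sums. So $G_t$ is nonnegative, and it decreases entrywise when the diagonal of $G_t^{-1}$ increases. The maximum principle, applied to rows and columns, gives $(G_t)_{ij}\le\min\{(G_t)_{ii},(G_t)_{jj}\}$.

(a) It suffices to treat bounded $\phi\ge0$. Let the regularization $1/(N+1)$ decrease to zero. The image of $\phi$ increases and stays below $\sup\phi$. Its limit $g$ solves
$$((M+B_t)g)_j=\int_{I_j\cap[0,t]}\phi .$$
If $t\in I_k$, then $(Mg)_j=0$ for $j>k$, and $g^\top Mg=\int_0^tg(\phi-g)$. By (11),
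$$\cot^2(\pi\beta)\int_t^Tg^2\le\int_0^t(2g\phi-g^2)\le\int_0^t\phi^2 .$$

(b) This is the resolvent identity $G_y-G_t=G_t(B_t-B_y)G_y$.

(c) Let $Z=G_y^{-1}$, and let $R$ be the set of indices other than $i$. On $R$, the normalized row $(G_y)_{i\cdot}/(G_y)_{ii}$ equals $-Z_{iR}(Z_{RR})^{-1}$. It therefore increases as $y$ decreases. Now apply the maximum principle at $y'$.

(d) Let $r_j$ be the row sums of $G_t^{-1}$, so that $\sum_j(G_t)_{ij}r_j=1$. Then $1/\sum_jr_j\le(G_t)_{ii}\le1/r_i$, and $\sum_jr_j=2$ when $t=0$. ∎

### 3.2 An inequality for one monotone function

Let $c_0>0$ be a small absolute constant. For $\alpha>0$, put
$$\Lambda=c_0/\alpha,\qquad \Lambda'=c_0\Lambda,\qquad \kappa=1/\Lambda,\qquad \theta=\frac{\alpha+1/2}{\alpha+1}.$$
In this subsection, constants are absolute and independent of $c_0$, and norms are those of $L^2(\mathbb R)$. A subscript on a function denotes translation: $\psi_\tau(z)=\psi(z+\tau)$.

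Let $\psi\ge0$ be a nonzero function that vanishes near $-\infty$, such that $e^{\alpha z}\psi(z)$ is nondecreasing and bounded. Define
$$m=\kappa\int_0^\infty e^{-\kappa\tau}\psi_{\Lambda+\tau}\,d\tau,\qquad w=m^{-\theta},$$
$$\mathcal F=\int_{e^{-\Lambda'}}^{e^{\Lambda'}}\big((1+v)^\alpha\psi_{\log(1+v)}-\psi\big)\,w_{\log v}\,\frac{dv}{v^{3/2+\alpha}},$$
$$\mathcal G=\int_1^\infty(v-1)^\alpha\,\psi_{\log(v-1)}\,w_{\log v}\,\frac{dv}{v^{3/2+\alpha}} .$$

**Lemma 3.3.** *For a suitable $c_0$ and all sufficiently small $\alpha$,*
$$\|\mathcal F\|\ge\big(\tan\pi\alpha-Ce^{-\Lambda'/3}\big)\|\mathcal G\| .$$

*Proof.* Let $a_0$ and $a_1$ be the values of the two integrals when $\psi$ and $w$ are replaced by 1. Then $a_1=\mathrm B(1+\alpha,\frac12)\asymp1$ and $a_0=O(\alpha)$. Without truncation, integration by parts would give
$$a_0=\frac{\alpha}{\alpha+1/2}\,\mathrm B(\tfrac12-\alpha,\tfrac12)=a_1\tan\pi\alpha .$$
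The truncation costs $O(e^{-\Lambda'/3})$. It suffices to prove $\|\mathcal F\|\ge(a_0/a_1)\|\mathcal G\|$. We compare both functions with $Y=\psi w$.

*Step 1: the weight varies slowly.* Monotonicity gives $\psi_\Lambda\le(1+c_0)m$ and $\psi\le2m$. Since $m'=\kappa(m-\psi_\Lambda)$,
$$|m'|\le\kappa m,\qquad |w'|\le\theta\kappa w. \tag{12}$$
Moreover, $m$ decays exponentially at both ends. All norms below are therefore finite, and $\int m^2ww'=0$.

*Step 2: an energy.* Let $\chi=\int_0^\infty e^{-\tau}\psi_\tau\,d\tau$ and $\zeta=\chi'=\chi-\psi$. Then
$$\psi_\tau-\psi=T_\tau\zeta:=\int_0^\tau\zeta_u\,du+\zeta-\zeta_\tau .$$
The operator $T_\tau$ has symbol $(e^{i\xi\tau}-1)(1-i\xi)/(i\xi)$. By (12),
$$\|wT_\tau\zeta\|\le(2+|\tau|)e^{\theta\kappa|\tau|}\|w\zeta\|, \tag{13}$$
$$\|wT_\tau\zeta-T_\tau(w\zeta)\|\le C\kappa|\tau|(1+|\tau|)e^{\kappa|\tau|}\|w\zeta\|. \tag{14}$$

Let $\Pi$ be the image under $\tau=\log(1+v)$ of the measure $(1+v)^\alpha v^{-3/2-\alpha}dv$ on $[e^{-\Lambda'},e^{\Lambda'}]$. On its support, its density is comparable to $\tau^{-3/2-\alpha}$ for $\tau\le1$, and to $e^{-\tau/2}$ for $\tau\ge1$. Put $p(\xi)=(1+\min(|\xi|,e^{\Lambda'}))^{1/2+\alpha}$. Then
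$$\int|T_\tau(\xi)|\,d\Pi+\int|T_\tau(\xi)|^2\,d\Pi\le Cp(\xi),\qquad \Big|\int T_\tau(\xi)\,d\Pi\Big|\ge c\,p(\xi).$$
The upper bounds follow from $|e^{i\xi\tau}-1|\le\min(2,|\xi|\tau)$. For the lower bound, use $\int\sin(\xi\tau)\,d\Pi\asymp\xi$ near $\xi=0$, and $\int(1-\cos\xi\tau)\,d\Pi\ge c\,p(\xi)$ elsewhere.

Define $\mathcal E=\|p\,\widehat{w\zeta}\|\ge\|w\zeta\|$, using the unitary Fourier transform. For an interval $K$, put $\mathcal L_K\psi=\int_K(\psi_\tau-\psi)\,d\Pi$, and let $\mathcal L=\mathcal L_{\mathbb R}$. For small $\kappa$, Plancherel's theorem and (14) give
$$\|w\mathcal L\psi\|\ge c\,\mathcal E,\qquad \|w\mathcal L_K\psi\|\le C\mathcal E,\qquad \int\|w(\psi_\tau-\psi)\|^2d\Pi\le C\mathcal E^2. \tag{15}$$

*Step 3: translations act only to second order.* Since $\theta\le2/3$, (13) gives
$$\|w(m-\psi)\|+\|w(m-\psi_\Lambda)\|\le C\Lambda\mathcal E .$$
It follows that $\|mw'\|\le C\mathcal E$ and $\|\psi w_u'\|\le Ce^{\kappa|u|}\mathcal E$. Put $j(u)=\|\psi w_u\|^2$. Using $\int m^2ww'=0$,
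$$|j'(u)|=2\Big|\int(\psi^2-m_u^2)\,w_uw_u'\Big|\le2\|w_u(\psi-m_u)\|\,\|(\psi+m_u)w_u'\|\le C\Lambda e^{3\kappa|u|}\mathcal E^2 .$$
Now let $\tilde Y=\psi_\tau w_u$. Translation invariance gives
$$2\langle\tilde Y-Y,Y\rangle=j(u-\tau)-j(0)-\|\tilde Y-Y\|^2. \tag{16}$$
With $\Omega=(1+|\tau|+|u|)^2e^{4\kappa(|\tau|+|u|)}$, we conclude that
$$\|\tilde Y-Y\|^2\le C\Omega\,\mathcal E^2,\qquad |\langle\tilde Y-Y,Y\rangle|\le C\Lambda\Omega\,\mathcal E^2. \tag{17}$$
For small $\kappa$, the factor $\Omega$ is integrable against the measure defining $\mathcal G$. Hence
$$\|\mathcal G\|^2\le a_1^2\|Y\|^2+C\Lambda\mathcal E^2. \tag{18}$$

*Step 4: the lower bound for $\mathcal F$.* Write $\mathcal F-a_0Y=w\mathcal L\psi+R_1+R_2$, where
$$R_1=\int_{e^{-\Lambda'}}^{e^{\Lambda'}}\frac{(1+v)^\alpha-1}{v^{3/2+\alpha}}\,\psi\,(w_{\log v}-w)\,dv,\qquad R_2=\int(\psi_\tau-\psi)(w_{\log v}-w)\,d\Pi .$$
We bound the three terms.

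- By (15) and (16) with $u=0$, we have $|\langle w\mathcal L\psi,Y\rangle|\le C\Lambda\mathcal E^2$.
- By (17), we have $\|R_1\|\le C\alpha\mathcal E$ and $|\langle R_1,Y\rangle|\le C\alpha\Lambda\mathcal E^2$.
- By Fubini's theorem, $R_2=\int_{-\Lambda'}^{\Lambda'}\operatorname{sgn}(u)\,w_u'\,\mathcal L_{K(u)}\psi\,du$ for suitable intervals $K(u)$. So (12) and (15) give $\|R_2\|\le C\kappa\Lambda'\mathcal E=Cc_0\mathcal E$. The bound on $\|\psi w_u'\|$ gives $|\langle R_2,Y\rangle|\le C\Lambda'\mathcal E^2$.

For small $c_0$ and $\alpha$, we thus have $\|\mathcal F-a_0Y\|\ge c\,\mathcal E$, and
$$\|\mathcal F\|^2\ge a_0^2\|Y\|^2+(c-C\alpha\Lambda)\,\mathcal E^2 .$$
Together with (18) and $\alpha\Lambda=c_0$, this gives
$$\|\mathcal F\|^2-(a_0/a_1)^2\|\mathcal G\|^2\ge(c-Cc_0)\,\mathcal E^2\ge0 .\qquad∎$$

### 3.3 Lower bound for all fixed-step methods

**Theorem 3.4** (Lower bound). *There are absolute constants $c>0$ and $\delta_0<1$ with the following property. For $\delta\in[\delta_0,1)$, there is $c_\delta>0$ such that every $N\ge2$ and every $H$ satisfy*
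$$\sigma_N(H,\delta)\ge c_\delta\,(N\log N)^{-1-\alpha},\qquad \alpha=\beta+e^{-c/\beta}.$$

*Proof.* Take $c=c_0^2/10$ and use the notation of Sections 3.1 and 3.2. By Lemma 3.1, it suffices to prove $T\le C_\delta(N\log N)^{1+\alpha}$. We may assume $T\ge2e^\Lambda$. For each $x$, the function $\Gamma_x(u)=\gamma(x;x-u)$ is positive, continuous and nondecreasing. It is constant for $u\ge T$.

*Step 1: an averaged inequality.* For $r>0$, define
$$m_{t,r}(x)=\kappa\int_0^\infty e^{-\kappa\tau}\,\frac{\gamma(x;t-re^{\Lambda+\tau})}{(re^{\Lambda+\tau})^{\alpha}}\,d\tau,\qquad n_{t,r}(x)=\min\big\{1,\ (r^{1+\alpha}m_{t,r}(x))^{-\theta}\big\}.$$
Let $y=t-r$ and $\omega=G_y(s,x)/\gamma(s;y)$. Lemma 3.2(c) gives $\omega\le1$ and $\omega\,m_{t,r}(s)\le m_{t,r}(x)$. Since $\theta\le1$, it follows that $\omega\,n_{t,r}(x)\le n_{t,r}(s)$. Lemma 3.2(b) then yields
$$\big(\gamma(x;y)-\gamma(x;t)\big)\,n_{t,r}(x)\le\int_{[y,t]\cap[0,T)}G_t(x,s)\,\gamma(s;y)\,n_{t,r}(s)\,ds. \tag{19}$$
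For $a>0$, put
$$U(x,a)=\int_0^\infty\big(\Gamma_x(a+r)-\Gamma_x(a)\big)\,n_{x-a,r}(x)\,\frac{dr}r,$$
$$V(x,a)=\int_a^\infty\Gamma_x(r-a)\,n_{x+a,r}(x)\,\frac{dr}r .$$
Integrating (19) against $dr/r$ gives
$$U(x,x-t)\le\int_0^tG_t(x,s)\,V(s,t-s)\,ds\qquad(0\le t<x).$$
For $t<0$, the left-hand side vanishes. Apply Lemma 3.2(a), square, and integrate over $t$. In $L^2([0,T)\times(0,\infty))$ we obtain
$$\|U\|\le\tan(\pi\beta)\,\|V\|. \tag{20}$$
Both $U(x,\cdot)$ and $V(x,\cdot)$ depend only on the function $\Gamma_x$.

*Step 2: applying Lemma 3.3.* Define $u_x$ by $u_x\Gamma_x(u_x)=e^\Lambda$. By Lemma 3.2(d), $u_x\le T$. Apply Lemma 3.3 to
$$\psi(z)=e^{-\alpha z}\,\Gamma_x(e^z)\,\mathbf 1_{e^z>u_x}.$$
Put $\tilde U(x,a)=a^{-1/2}\mathcal F(\log a)$ and $\tilde V(x,a)=a^{-1/2}\mathcal G(\log a)$. These are the integrals defining $U$ and $V$, with three changes:

- $\Gamma_x$ is set to zero on $(0,u_x]$;
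- the weight $n$ is replaced by $\tilde n(r)=(r^{1+\alpha}m(\log r))^{-\theta}$;
- in $U$, the range is restricted to $|\log(r/a)|\le\Lambda'$.

Their norms are finite, since $\Gamma_x\le N+1$ and $u_x\ge1/(N+1)$. Lemma 3.3 gives
$$\|\tilde U\|\ge(\tan\pi\alpha-Ce^{-\Lambda'/3})\,\|\tilde V\|. \tag{21}$$

We now compare the two pairs. Put $\epsilon=e^{\Lambda'-\Lambda}$. On the ranges used in $\tilde U$ and $\tilde V$, the shift by $\pm a$ changes the argument $re^{\Lambda+\tau}$ by a factor in $[e^{-\epsilon},e^\epsilon]$. Monotonicity and (12) therefore give $n_{x+a,r}(x)\le e^\epsilon\tilde n(r)$.

The integrand of $\tilde U$ vanishes unless $a+r>u_x$. In that case $r\ge u_x/(1+e^{\Lambda'})$, so the truncation does not affect $m$ on $[\log r,\infty)$. Also $r^{1+\alpha}m(\log r)\ge r\Gamma_x(u_x)/2\ge1$. The same argument then gives $n_{x-a,r}(x)\ge e^{-\epsilon}\tilde n(r)$.

For the part of $\Gamma_x$ that was removed, we use $n\le1$. Altogether,
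$$U\ge e^{-\epsilon}\tilde U-2\Lambda'\,\Gamma_x(u_x)\,\mathbf 1_{a\le u_x},\qquad V\le e^\epsilon\tilde V+\Gamma_x(u_x)\log(1+u_x/a).$$
Each remainder has squared $L^2(da)$ norm at most $C_\delta/u_x$. Combining this with (20) and (21) gives
$$\Big(e^{-\epsilon}\big(\tan\pi\alpha-Ce^{-\Lambda'/3}\big)-e^\epsilon\tan\pi\beta\Big)\|\tilde V\|\le C_\delta\Big(\int_0^T\frac{dx}{u_x}\Big)^{1/2}. \tag{22}$$
For small $\beta$, the coefficient on the left is positive. Indeed, $\tan\pi\alpha-\tan\pi\beta\ge e^{-c_0^2/(10\beta)}$, whereas $\epsilon$ and $e^{-\Lambda'/3}$ are at most $e^{-c_0^2/(6\beta)}$.

*Step 3: counting the iterations.* For $a\ge T$ and $r\ge3a$, the integrand of $\tilde V$ is at least $\gamma(x;0)^{1-\theta}r^{-1-\theta}$. By Lemma 3.2(d),
$$\|\tilde V\|^2\ge C^{-1}T\int_T^\infty a^{-2\theta}da\ge C^{-1}T^{1/(1+\alpha)} .$$

Next, let $z$ be the distance from $x$ to the left end of its interval $I_j$. For $u\le z/2$, Lemma 3.2(d) gives $u\Gamma_x(u)\le1$. Hence $u_x\ge\max\{z/2,\ 1/(N+1)\}$. Integrating over the $N+1$ intervals gives
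$$\int_0^T\frac{dx}{u_x}\le CN\log(2+NT).$$
So (22) implies $T^{1/(1+\alpha)}\le C_\delta N\log(2+NT)$, and therefore $T\le C_\delta(N\log N)^{1+\alpha}$. ∎

This proves part 2 of Theorem 1.1.

## 4 Conclusion

For every relative error level $\delta\in(0,1)$, Section 2 gives a fixed-step method whose exponent strictly exceeds $1+\arccos(\delta)/\pi$. For $\delta$ close to one, Section 3 shows that no fixed-step method exceeds this value by more than $e^{-c/\beta}$. In that regime, the optimal excess is positive and smaller than every power of $1-\delta$. We did not optimize the constants, and the gain from the modulation is too small to be of practical use.

Three questions remain open. The two bounds on the logarithm of the excess differ by a factor of order $\log(1/\beta)$. The optimal exponent for moderate and small $\delta$ is not determined here. Finally, Lemma 3.1 requires coefficients fixed in advance, and we do not know whether Theorem 3.4 holds for adaptive methods.
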